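# Optimal Bias and Brier-Score Truthfulness in Private Sparse Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In the truthful sparse regression mechanism of Zhu et al., the payment an agent can gain by lying is governed by the bias of a private estimator. Their analysis bounds this bias by the estimator's whole error. We determine how small the bias can be. Consider $k$-sparse regression with standard Gaussian covariates and noise under $(\varepsilon,\delta)$-differential privacy. Assume $\varepsilon\le1$, $d\ge n^{1+\Omega(1)}$, $d^{-O(1)}\le\delta\le n^{-2}$, and that $n$ exceeds $k/\varepsilon$ by logarithmic factors.

1. Every private estimator with bounded mean squared error has worst-case squared bias $\Omega\big(\frac{k\log d}{n}+\frac{k\log^2(1/\delta)}{n^2\varepsilon^2}\big)$.
2. A closed-form estimator attains this rate. Privacy thus costs order $k$ in squared bias, although it costs order $k^2$ in mean squared error.
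3. The same rate is the optimal gain from lying, in units of the payment scale, under the Brier payment rule with an accurate, prior-independent estimator.
4. For $d\ge k^2n^2$, small bias is nearly free under $\ell_2$ loss but polynomially costly under every $\ell_p$ loss with $p>2$. We find this trade-off up to logarithms when privacy dominates the sampling error.

## 1 Introduction

An analyst who buys sensitive responses usually cannot verify them. A line of work [2, 3, 4] handles this by paying each agent according to how well her report agrees with a differentially private estimate computed from her peers. Zhu, Manseur, Ding, Liu, Xu and Wang [1] brought this approach to sparse linear regression with $d\gg n$.

The payment in these mechanisms is linear in the private estimate. A risk-neutral agent therefore ignores the variance of the estimate and profits only from its bias. Raising the payments does not help, because her profit rises with them. Zhu et al. note that they have no bias–variance decomposition for their estimator [1, Appendix C.3], and they bound its bias by its full error.

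Without privacy, this step loses little for a rate-optimal estimator. In the sparse sequence model, every such estimator has bias comparable to its error [5]. With privacy, the mean squared error must contain a term $k^2/(n\varepsilon)^2$, even if the support is known [6]. No argument that passes through the error can avoid this term. This leads to our question:

*How small can the bias of an accurate private sparse estimator be, and how truthful can the resulting payments be?*

We answer it up to constants in the Gaussian model, in the high dimensional regime of Assumption 2. Let
$$\ell=\lceil\log(8/\delta)\rceil,\qquad \beta_n^2=\frac{k\log d}{n}+\frac{k\ell^2}{n^2\varepsilon^2}.$$

1. Every private estimator has squared bias $\Omega(\beta_n^2)$, unless its mean squared error grows polynomially in $n$ (Theorem 3).
2. A closed-form estimator has squared bias $O(\beta_n^2)$ and mean squared error $O(\beta_n^2+k^2\ell/(n\varepsilon)^2)$ (Theorem 2). Once $\varepsilon\ge\ell/\sqrt{n\log d}$, privacy does not change the order of the bias at all.
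3. For the payment rule of [1] with scale $a_2$ and clipping radius $r$, the optimal gain from lying over accurate, prior-independent estimators is $\Theta(a_2r^2\beta_n^2)$ (Theorem 6).
4. For $d\ge k^2n^2$, an accurate estimator can reduce its bias far below $k/(n\varepsilon)$ only by giving up sup-norm accuracy (Theorem 4).

Up to logarithms and a covariance sparsity factor, the upper bounds in item 2 extend to sub-Gaussian data with an unknown row-sparse covariance matrix (Theorem 5).

## 2 Preliminaries

**Notations.** $\Pi_r$ is Euclidean projection onto the ball of radius $r$. We write $I[\cdot]$ for an indicator, $1_S$ for the indicator vector of a set $S$, and $z_+=\max(z,0)$. For a matrix, $\|A\|_\infty$ is the largest $\ell_1$ norm of a row. The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated.

### 2.1 Problem Setting

Let $\Theta_k=\{\theta\in\mathbb R^d:\|\theta\|_0\le k,\ \|\theta\|_2\le1\}$. A dataset $D$ consists of $n$ records $D_i=(x_i,y_i)$.

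**Assumption 1.** Given $\theta\in\Theta_k$, the records are i.i.d. with $y_i=\langle x_i,\theta\rangle+\zeta_i$, where $x_i\sim N(0,I_d)$ and $\zeta_i\sim N(0,1)$ are independent.

The covariates in [1] have variance of order $1/d$. Dividing each record by $\sqrt d$ puts our model on that scale, and changes neither $\theta$ nor the class of private estimators.

For a randomized estimator $M$ and $p\in[2,\infty]$, define $\mathrm{bias}_M(\theta)=\mathbb E_\theta M(D)-\theta$ and
$$\mathrm{Bias}(M)=\sup_{\theta\in\Theta_k}\|\mathrm{bias}_M(\theta)\|_2,\qquad \mathrm{Err}_p(M)=\sup_{\theta\in\Theta_k}\big(\mathbb E_\theta\|M(D)-\theta\|_p^2\big)^{1/2}.$$

**Assumption 2.** For a fixed $\omega\in(0,\frac12]$ and a sufficiently large absolute constant $C_0$,
$$k\ge2,\qquad d\ge n^{1+\omega},\qquad d^{-1/\omega}\le\delta\le n^{-2},\qquad n\ge k\log d,\qquad n\varepsilon\ge C_0(k+\ell)\sqrt\ell .$$
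Moreover, $n$ exceeds a constant depending only on $\omega$.

### 2.2 Differential Privacy

Throughout, $0<\varepsilon\le1$ and $0<\delta<1$. An algorithm $M$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\mathbb P(M(D)\in E)\le e^\varepsilon\,\mathbb P(M(D')\in E)+\delta$$
for all events $E$ and all datasets $D,D'$ that differ in one record. The *sensitivity* of a statistic $u$ is the supremum of $\|u(D)-u(D')\|_\infty$ over such pairs.

A mechanism with payments is $(\varepsilon,\delta)$-jointly differentially private (JDP) if, for each $i$, the output without agent $i$'s payment satisfies the same inequality when record $i$ changes.

### 2.3 Utility of Agents

We follow the model of [1]. The parameter $\theta$ is drawn from a common prior on $\Theta_k$. Agent $i$ knows her record and a cost coefficient $c_i$. Her features are verified, but she may report any response $\hat y_i$.

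Her utility is her payment minus a privacy cost in $[0,c_i(1+\delta)\varepsilon^3]$. Given $\theta$ and the records, each $c_i$ is drawn independently from a law that depends only on $D_i$, with $\mathbb P(c_i>\tau\mid D_i)\le e^{-\lambda_0\tau}$ for a constant $\lambda_0>0$.

### 2.4 Truthful Mechanism Properties

Under the *threshold strategy* with threshold $\tau$, agents with $c_i\le\tau$ report truthfully and the others report arbitrarily. As in [1], it is an *$\eta$-Bayesian Nash equilibrium* if no agent with $c_i\le\tau$ can raise her expected utility by more than $\eta$, whatever her record. The mechanism is *individually rational* for an agent whose expected utility is nonnegative. The *budget* is the expected total payment.

## 3 Main Results

### 3.1 A Private Estimator with Small Bias

The core of the estimator is a way to release a sparse statistic privately. The usual method adds noise of size about $\sqrt k\Delta/\varepsilon$ and erases every entry below that level. We instead release a small entry with small probability, and enlarge it when it is released.

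---

**Algorithm 1: Private release of a sparse vector**

**Input:** a $k$-sparse vector $u\in\mathbb R^d$, a sensitivity bound $\Delta$, and $\varepsilon,\delta$.

1. Set $b=100\,\ell\Delta/\varepsilon$ and $\sigma^2=20\,b^2(k+\ell)/\ell$. For $v\in\mathbb R$, let
$$z(v)=\frac{\sqrt{v^2+b^2}}{\sigma},\qquad \rho(v)=\tanh^2z(v).$$
2. *Sample.* Independently for each $j$, draw $G_j\sim\mathrm{Bernoulli}(\rho(u_j))$ and $Z_j\sim N(0,1)$. Set
$$W_j=G_j\Big(\frac{u_j}{\rho(u_j)}+\frac{\sigma Z_j}{\sqrt{\rho(u_j)}}\Big).$$
3. *Filter.* Independently draw one Gamma variable $R$ with shape $3\ell+1$ and scale $2\Delta/\varepsilon$, and i.i.d. $U_j\sim\mathrm{Unif}[-1,1]$. Set
$$F_j=I\big[\,|u_j|+\min(R,b)\,U_j>b\,\big].$$
4. Output $\hat u=(F_jW_j)_{j\le d}$.

---

**Lemma 1.** Let $u(D)$ be $k$-sparse for every $D$ and have sensitivity at most $\Delta$. Then Algorithm 1 applied to $u(D)$ is $(\varepsilon,\delta)$-DP. For every input $u$ and every $j$:

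- (a) If $u_j=0$, then $\hat u_j=0$. If $|u_j|>2b$, then $\mathbb E\hat u_j=u_j$. In all cases $|\mathbb E\hat u_j-u_j|\le2b$.
- (b) $\mathbb E(\hat u_j-u_j)^2\le2\sigma^2$.
- (c) $\mathbb E|\hat u_j-u_j|^q\le C^qq!\,\sigma^2(\sigma^2/b)^{q-2}$ for every integer $q\ge2$.

*Remark 1.* The bias per coordinate is $O(\ell\Delta/\varepsilon)$, which does not depend on $k$. For $k\ge\ell$, the mean squared error per coordinate is $O(k\ell\Delta^2/\varepsilon^2)$. This is the order of the Gaussian mechanism when the support is public.

To use Algorithm 1 for regression, we need a sparse statistic that is close to $\theta$ and has small sensitivity. Let $\hat c$ be $\frac1n\sum_i\cos y_i$ clipped to $[e^{-1},e^{-1/2}]$, and set
$$T_j(D)=\sqrt{-2\log\hat c}\;\sin\Big(\frac{\pi}{2n}\sum_{i=1}^n\operatorname{sgn}(x_{ij}y_i)\Big).$$
For $v\in\mathbb R^d$, let $|v|_{(k+1)}$ be its $(k+1)$-th largest absolute entry, and define
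$$[\mathcal S_k(v)]_j=\operatorname{sgn}(v_j)\big(|v_j|-|v|_{(k+1)}\big)_+ .$$
Our estimator is $M^\star(D)=\Pi_2(\hat u)$, where $\hat u$ is the output of Algorithm 1 on $u=\mathcal S_k(T(D))$ with $\Delta=20/n$. It uses one round of reports and $O(nd)$ time.

### 3.2 Payment Rule

We keep the rescaled Brier rule of [1] and leave the estimator open. For convenience, the population has $2n$ agents.

---

**Algorithm 2: Brier payments with an estimator $M$**

1. Collect the reports and split them at random into groups $\hat D^0,\hat D^1$ of size $n$.
2. Compute $M(\hat D^0)$ and $M(\hat D^1)$ with independent randomness, and publish their average.
3. For agent $i$ in group $1-g$, let $\bar x_i=\Pi_r(x_i)$, and set
$$P_i=\langle\bar x_i,M(\hat D^g)\rangle,\qquad Q_i(\hat y_i)=\langle\bar x_i,\mathbb E[\theta\mid x_i,y_i=\hat y_i]\rangle .$$
4. Pay her $\pi_i=a_1-a_2\big(P_i-2P_iQ_i(\hat y_i)+Q_i(\hat y_i)^2\big)$.

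---

Suppose all other agents are truthful. The *gain* of an agent is the supremum, over her reports, of the increase in her expected payment relative to the truthful report. We use two summaries:

- $\eta(M)$ is the supremum of the gain over priors and over her records.
- $\bar\eta(M)$ is the supremum over priors of the gain averaged over her record.

As in [1], the estimator $M$ does not depend on the prior.

## 4 Theoretical Results and Implementation

### 4.1 Bias, Accuracy and Privacy Analysis

**Theorem 2 (Upper bound).** The estimator $M^\star$ is $(\varepsilon,\delta)$-DP. Under Assumptions 1 and 2,
$$\mathrm{Bias}(M^\star)^2\le C\beta_n^2,\qquad \mathrm{Err}_2(M^\star)^2\le C\Big(\beta_n^2+\frac{k^2\ell}{n^2\varepsilon^2}\Big).$$

**Theorem 3 (Lower bound).** Under Assumptions 1 and 2, every $(\varepsilon,\delta)$-DP estimator $M$ with $\mathrm{Err}_2(M)^2\le n^{\omega/4}$ satisfies
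$$\mathrm{Bias}(M)^2\ge c_\omega\beta_n^2 .$$

*Remark 2.* Allowing the error to grow polynomially therefore improves on the bias of $M^\star$ by at most a constant factor. For large $n$, Theorem 3 covers every estimator with values in a ball of constant radius, including that of [1].

The estimator $M^\star$ occasionally makes a large error in one coordinate. The next theorem shows that this is necessary.

**Theorem 4 (Bias against $\ell_p$ error).** Suppose Assumptions 1 and 2 hold.

(a) Let $d\ge k^2n^2$ and $1\le t\le c\sqrt k$. Let $M$ be $(\varepsilon,\delta)$-DP with $\mathrm{Err}_2(M)\le3$ and $\mathrm{Bias}(M)\le t\sqrt k/(n\varepsilon)$. Then for all $p\in[2,\infty]$,
$$\mathrm{Err}_p(M)\ge c\,\frac{k}{n\varepsilon}\,t^{2/p-1}.$$

(b) For each $1\le t\le\sqrt k$, there is an $(\varepsilon,\delta)$-DP estimator $M_t$ such that, for all $p\in[2,\infty]$,
$$\mathrm{Bias}(M_t)\le C\sqrt{\frac{k\log d}{n}}+\tilde O\Big(\frac{t\sqrt k}{n\varepsilon}\Big),\qquad \mathrm{Err}_p(M_t)\le Ck^{1/p}\sqrt{\frac{\log d}{n}}+\tilde O\Big(\frac{k}{n\varepsilon}\,t^{2/p-1}\Big).$$
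Here $\tilde O$ hides powers of $\log(k/\delta)$.

*Remark 3.* The two parts match up to logarithms when $\varepsilon\le t/\sqrt{n\log d}$ and $n\varepsilon/k$ exceeds a suitable power of $\log(k/\delta)$.

For $p=\infty$, part (a) says that an accurate estimator with sup-norm error $\tilde O(\sqrt k/(n\varepsilon))$ has bias $\tilde\Omega(k/(n\varepsilon))$. This sup-norm guarantee is the one that adding noise and thresholding provides when privacy dominates.

For $p=2$, the bound does not depend on $t$. Take $t=c\sqrt k$, and use $\mathrm{Err}_2\ge\mathrm{Bias}$ and Theorem 3. For $d\ge k^2n^2$, every private estimator then has $\mathrm{Err}_2^2\ge c_\omega(\beta_n^2+k^2/(n\varepsilon)^2)$. So the mean squared error of $M^\star$ is minimax up to a factor $O_\omega(\ell)$.

For example, let $k=\lfloor n^{1/3}\rfloor$, $\varepsilon=n^{-1/2}$, $\delta=n^{-2}$ and $d=n^3$. Up to logarithms, the optimal mean squared error is $n^{-1/3}$ and the optimal squared bias is $n^{-2/3}$. The estimator $M^\star$ attains both.

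The upper bounds do not rely on Gaussian data. The next theorem uses the design conditions of [1] with exactly sparse rows, on the unit-variance scale.

**Theorem 5 (Unknown sparse covariance).** Let the records be i.i.d. with $y=\langle x,\theta\rangle+\zeta$, $\theta\in\Theta_k$ and $\mathbb E[\zeta\mid x]=0$. Suppose $y$ and each coordinate of $x$ have sub-Gaussian norm at most $K$. Suppose the unknown matrix $\Sigma=\mathbb Exx^\top$ has at most $s$ nonzero entries per row and satisfies $\|\Sigma v\|_\infty\ge\kappa\|v\|_\infty$ for all $v$. Let $k,s<d$ and $n\ge\max(2,\log d)$.

Given $k,s,K,\kappa$, there is a closed-form $(\varepsilon,\delta)$-DP estimator $M$ with
$$\|\mathbb EM-\theta\|_2^2\le C_{K,\kappa}\,s^2k\Big(\frac{\log d}{n}+\frac{\ell^2\log^2n}{n^2\varepsilon^2}\Big),$$
$$\mathbb E\|M-\theta\|_2^2\le C_{K,\kappa}\,s^2k\Big(\frac{\log d}{n}+\frac{\ell(k+\ell)\log^2n}{n^2\varepsilon^2}\Big).$$

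### 4.2 Analysis of Truthfulness

**Theorem 6 (Optimal truthfulness of Brier payments).** Suppose Assumptions 1 and 2 hold, and let $a_2,r>0$. In Algorithm 2, every $(\varepsilon,\delta)$-DP estimator $M$ with $\mathrm{Err}_2(M)^2\le n^{\omega/4}$ has
$$\eta(M)\ge c_\omega\,a_2r^2\beta_n^2,\qquad \bar\eta(M)\ge c_\omega\,a_2\min(1,r^2/d)\,\beta_n^2 .$$
The estimator $M^\star$ attains both bounds up to constant factors.

*Remark 4.* Both lower bounds hold for a prior on two points and agents with zero privacy cost. The second shows that the obstruction is not confined to rare records.

### 4.3 Formal Statement for the Mechanism

**Corollary 7.** Suppose Assumptions 1 and 2 and the model of Section 2.3 hold. For $\alpha\in(0,1)$, set $\tau=\lambda_0^{-1}\log(1/\alpha)$ and $a_1=a_2(2r+5r^2)+2\tau\varepsilon^3$. Then Algorithm 2 with $M^\star$ is $(\varepsilon,\delta)$-JDP. For every prior, under the threshold strategy:

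1. An expected fraction of at least $1-\alpha$ of the agents is truthful, and the strategy is an $\eta$-Bayesian Nash equilibrium with $\eta\le Ca_2r^2(\beta_n^2+k\alpha^2)+2\tau\varepsilon^3$.
2. The published estimate has mean squared error at most $C\big(\beta_n^2+k^2\ell/(n\varepsilon)^2+k\alpha^2\big)$.
3. The mechanism is individually rational for all agents with $c_i\le\tau$.
4. All payments are nonnegative, and the budget is at most $4na_1$.

*Remark 5.* Let $k$ and $\log d$ be polylogarithmic in $n$, and let $r=1$ and $\varepsilon=n^{-\xi}$.

For $\xi\in(\frac13,\frac12)$ and $a_2=\alpha=n^{-3\xi}$, Corollary 8 of [1] states an equilibrium parameter $\tilde O(n^{-1-\xi})$, which comes from the payment term, and accuracy $\tilde O(n^{2\xi-1})$. The optimal payment term is $\tilde\Theta(n^{-1-3\xi})$, and $M^\star$ attains it with accuracy $\tilde O(n^{-1})$.

The term $2\tau\varepsilon^3$ bounds the privacy cost that a liar might save. It does not depend on the estimator, and for these parameters it is the larger term. Theorem 5 of [1] states it with an additional factor $\delta$, which we do not claim.

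This term can be made relatively small by raising $a_2$, whereas the bias term cannot. For $\xi\in(\frac35,1)$, take $a_2=n^{2-5\xi}$ and $\alpha=1/n$. Then the whole of $\eta$ is $\tilde O(n^{-3\xi})$, within logarithms of the lower bound in Theorem 6. The error $\tilde O(n^{2\xi-2})$ and the budget $\tilde O(n^{3-5\xi})$ both vanish.

## 5 Conclusions

Under Assumptions 1 and 2, the smallest squared bias of an accurate private sparse estimator has order $\beta_n^2$. This settles how far a better prior-independent estimator can improve the truthfulness of the payment rule in [1]. The privacy term of $\beta_n^2$ is linear in $k$, while that of the mean squared error is quadratic. Private sparse estimation can therefore turn almost all of its privacy error into variance, at a necessary cost in sup-norm accuracy.

## A Related Work

Paying for unverifiable private data with a Brier score goes back to Ghosh et al. [4]. Cummings et al. [2] treated linear regression and tracked the bias of the ridge estimator. Qiu et al. [3] treated generalized linear models, and Zhu et al. [1] treated the sparse case. Our payment rule and agent model come from these papers, as does the bound on the gain in terms of the bias.

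Derumigny and Schmidt-Hieber [5] proved by change of measure that bias is unavoidable in the sparse sequence model. The term $k\log d/n$ in Theorem 3 is the regression analogue of their result. Kamath et al. [10] proved a trade-off among bias, accuracy and privacy for mean estimation without sparsity. Ghazi et al. [11] reduce the bias of private estimates of sparse gradients by randomizing the batch size.

Private sparse regression estimators are given in [6, 7, 8]. Their guarantees concern the total error, so they bound the squared bias only by quantities of order at least $k^2/(n\varepsilon)^2$. Gu and Cai [9] obtain $\delta$-dependent signal thresholds for private exact support recovery, a problem in which every nonzero coordinate is large.

For sparse histograms, the standard method adds noise and thresholds [15]. Release probabilities have been optimized in [12, 13] when a record affects one key, and [13] also studies estimation from the released sample. Harrison and Manurangsi [14] give non-additive selection rules for records that affect many keys, without releasing the values. We know of no earlier mechanism that combines the $k$-independent bias of Lemma 1 with the variance of the Gaussian mechanism.

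Several of our tools are borrowed:

- Inverse-probability weighting is due to Horvitz and Thompson [16].
- The filter uses the $\ell_\infty$-norm noise of [17, 18].
- Thresholding relative to the $(k+1)$-th largest entry appears in [19].
- Lemma 11 is a form of a lemma of Karwa and Vadhan [20].
- Theorem 4(a) uses fingerprinting [25] in its score-attack form [7], applied to selection indicators.
- Theorem 5 starts from the thresholded-covariance estimator of [24], as does [1].

## B Challenges in Reducing the Bias

This section gives intuition only. We take $\Delta=1$ and ignore logarithms.

One record moves up to $2k$ coordinates, so each coordinate may carry Fisher information of only about $\sigma^{-2}=\varepsilon^2/k$. Additive noise must then have size $\sigma$. Suppressing the $d-k$ zero coordinates erases all entries below that size.

Suppose instead that an entry $v\ll\sigma$ is released with probability $v^2/\sigma^2$. When it is released, it may reveal its value to constant relative accuracy, since the total information is still $(v^2/\sigma^2)\,v^{-2}=\sigma^{-2}$. After reweighting, the estimate is unbiased and its variance is again about $\sigma^2$.

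This fails for $|v|\ll1/\varepsilon$, where a single release has too large a privacy loss. We therefore put a floor under the sampling probability and remove the zero coordinates with a separate filter. Only $O(\ell)$ borderline coordinates survive the sampling step, so the noise in the filter does not grow with $k$.

## C Limitation

Theorem 6 concerns the Brier rule with a prior-independent estimator. It does not restrict other payment rules or estimators tailored to the prior. The sparsity bound $k$ must be known. A factor $\ell$ remains between our bounds on the mean squared error. We do not claim that the dependence on $s$ in Theorem 5 is optimal.

## D Supporting Lemmas

We use three standard results.

- **Advanced composition** [21, Theorem 3.20]. For any $\delta'>0$, running $m$ algorithms that are each $(\varepsilon_0,\delta_0)$-DP is $\big(\sqrt{2m\log(1/\delta')}\,\varepsilon_0+m\varepsilon_0(e^{\varepsilon_0}-1),\ m\delta_0+\delta'\big)$-DP.
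- **Billboard lemma** [22]. If the public output is $(\varepsilon,\delta)$-DP and each payment depends only on that output and the recipient's report, then the mechanism is $(\varepsilon,\delta)$-JDP.
- **Bernstein's inequality** [23, Theorem 2.10]. Consider $m$ i.i.d. centered variables with $\mathbb E|X|^q\le\frac12q!\,vw^{q-2}$ for all integers $q\ge2$. Their average exceeds $\sqrt{2vx/m}+wx/m$ in absolute value with probability at most $2e^{-x}$. By a union bound, the largest absolute value among $N$ such averages has $L^2$ norm $O\big(\sqrt{v\log(2N)/m}+w\log(2N)/m\big)$.

Write $\nu(v)=v/\rho(v)$ and $w(v)=\sigma/\sqrt{\rho(v)}$. Let $\mathcal L_v$ be the law of $W_j$ when $u_j=v$.

**Lemma 8 (Sampling step).**

(a) We have $\rho(v)w(v)^2=\sigma^2$ and $|\nu(v)-v|\le w(v)\le5\sigma^2/(4b)$. The law $\mathcal L_v$ has mean $v$ and variance at most $2\sigma^2$.

(b) Let $\Delta=1$, $|v-\tilde v|\le1$ and $\lambda=4\ell/\varepsilon$. Then $\Lambda=\log(d\mathcal L_v/d\mathcal L_{\tilde v})$ satisfies $\mathbb E_{\mathcal L_v}e^{\lambda\Lambda}\le\exp(500\lambda^2/\sigma^2)$.

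**Lemma 9 (The sparse statistic).**

(a) The map $\mathcal S_k$ has $k$-sparse values, fixes $k$-sparse vectors, and is $2$-Lipschitz in $\ell_\infty$.

(b) The statistic $T$ has sensitivity at most $10/n$. Under Assumption 1, $\mathbb E_\theta\|T(D)-\theta\|_\infty^2\le C\log(2d)/n$.

**Lemma 10 (Bounds on a fixed dataset).** Under Assumption 2, for every dataset $D$ and every $\theta\in\Theta_k$,
$$\big\|\mathbb E[M^\star(D)\mid D]-\theta\big\|_2\le C\sqrt k\Big(\|T(D)-\theta\|_\infty+\frac{\ell}{n\varepsilon}\Big),$$
$$\mathbb E\big[\|M^\star(D)-\theta\|_2^2\mid D\big]\le Ck\Big(\|T(D)-\theta\|_\infty^2+\frac{\ell(k+\ell)}{n^2\varepsilon^2}\Big).$$

**Lemma 11 (Changing one coefficient).** Suppose Assumption 1 holds and $M$ is $(\varepsilon,\delta)$-DP. Let $\mathcal P,\mathcal P'$ be the laws of $M(D)$ under two parameters that differ by $\mu>0$ in one coordinate. Then $\mathcal P(E)\le e^{n\varepsilon\mu}(\mathcal P'(E)+n\mu\delta)$ for every event $E$.

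**Lemma 12 (Small coefficients are missed).** Suppose Assumption 1 holds, with $k\ge2$, $d\ge2k$ and $0<\mu\le1/(2\sqrt k)$. Let $M$ be $(\varepsilon,\delta)$-DP and satisfy
$$\mathrm{Err}_2(M)^2+k\mu^2\le\frac{\mu^2}{200}\max\Big\{d\,e^{-2n\mu^2},\ \min\Big(d,\frac{k}{n\mu\delta}\Big)e^{-n\varepsilon\mu}\Big\}.\tag{1}$$
Then there is a set $S\subseteq\{2,\dots,d\}$ of size $k-1$ such that both parameters $\theta^\pm=\pm e_1/2+\mu1_S$ satisfy
$$\sum_{j\in S}\mathbb E_{\theta^\pm}|M_j|\le(k-1)\mu/2 .$$

## E Proofs of Supporting Lemmas

**Proof of Lemma 8.** (a) We have $w=\sigma\coth z$, $z\ge b/\sigma$ and $\sigma>4b$. Since $\coth z\le1+1/z$, it follows that $w\le5\sigma^2/(4b)$.

Next, $|v|\le\sigma z\le\sigma\sinh z$. Hence $|\nu-v|=|v|/\sinh^2z\le\sigma/\sinh z\le w$. The mean of $\mathcal L_v$ is $\rho\nu=v$. Its variance is
$$\rho(\nu^2+w^2)-v^2=\sigma^2+v^2/\sinh^2z\le2\sigma^2 .$$

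(b) Put $h=w/\sigma^2$, so that $\rho h^2=\sigma^{-2}$ and $h\le5/(4b)$. We have $|z'|\le1/\sigma$ and $0\le vz'\le z\le\sinh z\cosh z$. Differentiation gives
$$|(\log(1-\rho))'|=2|z'|\tanh z\le\frac2\sigma,\qquad |(\log w)'|=\frac{|z'|}{\sinh z\cosh z}\le h,$$
$$|\nu'|=\coth^2z\,\Big|1-\frac{2vz'}{\sinh z\cosh z}\Big|\le\coth^2z=wh .$$

Since $\ell\ge3$, we have $b\ge300$. So $w$ and $h$ change by a factor of at most $1.01$ between $v$ and $\tilde v$. From now on $h=h(v)$. Set
$$\gamma=\frac{w(v)}{w(\tilde v)},\qquad \xi=\frac{\nu(v)-\nu(\tilde v)}{w(\tilde v)} .$$
Then $\gamma\le1.01$, $|\log\gamma|\le1.01h$ and $|\xi|\le1.04h$.

If the coordinate is not sampled, then $|\Lambda|\le2/\sigma$. Otherwise the output is $\nu(v)+w(v)Z$ with $Z\sim N(0,1)$. Using $\rho(v)/\rho(\tilde v)=\gamma^{-2}$, we get
$$|\Lambda|=\Big|-3\log\gamma+\tfrac12(\gamma^2-1)Z^2+\gamma\xi Z+\tfrac12\xi^2\Big|\le4h(1+Z^2).$$
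We have $4\lambda h\le\frac14$ and $2\lambda/\sigma\le0.02$. Also $\mathbb E[(1+Z^2)^2e^{Z^2/4}]=17\sqrt2$. Therefore
$$\mathbb E\big[\Lambda^2e^{\lambda|\Lambda|}\big]\le\frac{4e^{0.02}}{\sigma^2}+16\rho h^2\cdot17\sqrt2\,e^{1/4}\le\frac{500}{\sigma^2}.$$

We now use $e^x\le1+x+\frac12x^2e^{|x|}$ twice. The two laws are mutually absolutely continuous, so $\mathbb Ee^{-\Lambda}=1$. This gives $\mathbb E\Lambda\le\frac12\mathbb E[\Lambda^2e^{|\Lambda|}]$. Since $\lambda\ge1$, it follows that
$$\mathbb Ee^{\lambda\Lambda}\le1+\lambda^2\,\mathbb E\big[\Lambda^2e^{\lambda|\Lambda|}\big]\le\exp(500\lambda^2/\sigma^2).\qquad\square$$

**Proof of Lemma 1.** *Accuracy.* The variables $F_j$ and $W_j$ are independent. Moreover, $F_j=0$ if $u_j=0$, and $F_j=1$ if $|u_j|>2b$. Thus $\mathbb E\hat u_j=u_j\,\mathbb P(F_j=1)$, which gives (a).

Given $F_j=1$, the mean squared error is at most $2\sigma^2$. Given $F_j=0$, it is at most $4b^2\le2\sigma^2$. This gives (b).

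For (c), use Lemma 8(a) together with $|u_j|\le\sigma z$ and $1-\rho\le4e^{-2z}$:
$$\mathbb E|\hat u_j-u_j|^q\le(2b)^q+4e^{-2z}(\sigma z)^q+\sigma^2w^{q-2}\,\mathbb E(1+|Z|)^q .$$
Here $z^qe^{-2z}\le q!$, $\mathbb E(1+|Z|)^q\le Cq!$ and $2b\le\sigma\le\sigma^2/b$. This gives (c).

*Privacy.* By scaling, take $\Delta=1$. Let $u,\tilde u$ be the inputs on neighboring datasets. They differ in at most $2k$ coordinates. We first bound two bad events for the sampling step under $u$.

The first is that the log-likelihood ratio of $W$ under $u$ and $\tilde u$ exceeds $\varepsilon/2$. We have $\sigma^2\ge2\cdot10^5k\ell/\varepsilon^2$. By Lemma 8(b), independence and Markov's inequality, this event has probability at most
$$\exp\big(1000k\lambda^2/\sigma^2-2\ell\big)\le e^{-\ell}.$$

For the second, let $G=\{j:G_j=1\}$, which $W$ determines almost surely. Let
$$J=\{j\in\operatorname{supp}u\cup\operatorname{supp}\tilde u:\ \min(|u_j|,|\tilde u_j|)\le2b\}.$$
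For $j\in J$ we have $|u_j|\le3b$, so $\rho(u_j)\le10b^2/\sigma^2\le\ell/(2k)$. Hence $\mathbb E|G\cap J|\le\ell$. By the Chernoff bound,
$$\mathbb P(|G\cap J|>3\ell)\le e^{(e-1)\ell-3\ell}\le e^{-\ell}.$$

Now fix $W$ with $|G\cap J|\le3\ell$. For $j\notin J$, the value $F_j$ is deterministic and is the same for both inputs. For $j\notin G$, it does not affect the output. So only the coordinates in $G\cap J$ matter.

On these coordinates, replace $\min(R,b)$ by $R$. Under either input, this changes the probability of any event by at most
$$\mathbb P(R>b)\le e^{-\varepsilon b/4}\,\mathbb Ee^{\varepsilon R/4}=2^{3\ell+1}e^{-25\ell}\le e^{-\ell}.$$
The vector $(RU_j)_{j\in G\cap J}$ is a marginal of $RU$, where $U$ is uniform on $[-1,1]^{3\ell}$. The density of $RU$ at $x$ is proportional to
$$\int_{\|x\|_\infty}^\infty t^{-3\ell}\,t^{3\ell}e^{-\varepsilon t/2}\,dt\ \propto\ e^{-\varepsilon\|x\|_\infty/2}.$$
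A shift of sup norm at most $1$ changes this density by a factor of at most $e^{\varepsilon/2}$. Undoing the replacement, we obtain for every event $E$
$$\mathbb P_u(\hat u\in E\mid W)\le e^{\varepsilon/2}\,\mathbb P_{\tilde u}(\hat u\in E\mid W)+3e^{-\ell}.$$

Integrate this over the $W$ that avoid both bad events. There the likelihood ratio is at most $e^{\varepsilon/2}$, so
$$\mathbb P_u(\hat u\in E)\le e^\varepsilon\,\mathbb P_{\tilde u}(\hat u\in E)+5e^{-\ell}.$$
Finally, $5e^{-\ell}\le\delta$. $\square$

**Proof of Lemma 9.** (a) The first two claims follow from the definition. The order statistic $|v|_{(k+1)}$ is $1$-Lipschitz in $\ell_\infty$. Soft thresholding is $1$-Lipschitz in the entry and in the threshold.

(b) On $[e^{-1},e^{-1/2}]\times[-1,1]$, the function $(c,a)\mapsto\sqrt{-2\log c}\,\sin(\pi a/2)$ is $e$-Lipschitz in $c$ and $(\pi/\sqrt2)$-Lipschitz in $a$. One record moves each argument by at most $2/n$, and $2e+\sqrt2\pi<10$.

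Let $v^2=1+\|\theta\|_2^2\in[1,2]$. Then $y\sim N(0,v^2)$, and its correlation with $x_j$ is $\theta_j/v$. Hence
$$\mathbb E\cos y=e^{-v^2/2},\qquad \mathbb E\operatorname{sgn}(x_jy)=\tfrac2\pi\arcsin(\theta_j/v).$$
The function above maps these two means to $\theta_j$. The error bound follows from Bernstein's inequality for $d+1$ averages of bounded variables. $\square$

**Proof of Lemma 10.** All expectations are conditional on $D$. Let $u=\mathcal S_k(T(D))$. The vector $u-\theta$ is $2k$-sparse, so Lemmas 9(a) and 1 give
$$\|u-\theta\|_2\le2\sqrt{2k}\,\|T(D)-\theta\|_\infty,\qquad \|\mathbb E\hat u-u\|_2\le2b\sqrt k,\qquad \mathbb E\|\hat u-u\|_2^2\le2k\sigma^2.\tag{2}$$
Projection does not increase the distance to $\theta$, so the second claim follows.

For the first claim, it remains to bound the bias caused by projection. Let
$$Y=\sum_{j\in\operatorname{supp}u}G_j\,w(u_j)^2(1+|Z_j|)^2 .$$
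By Lemma 8(a), $\|\hat u\|_2\le\|u\|_2+\sqrt Y$. Therefore
$$\|\Pi_2(\hat u)-\hat u\|_2=(\|\hat u\|_2-2)_+\le\|u-\theta\|_2+(Y-1)_+ .$$

Put $w_*=2\sigma^2/b$. For $t\in[0,1]$, convexity gives
$$\mathbb Ee^{t(1+|Z|)^2/8}-1\le t\big(\mathbb Ee^{(1+Z^2)/4}-1\big)\le t .$$
Apply this with $t=w(u_j)^2/w_*^2$ and use $\rho w^2=\sigma^2$. We get $\mathbb Ee^{Y/(8w_*^2)}\le e^{k\sigma^2/w_*^2}$.

We have $k\sigma^2=O(k\ell(k+\ell)/(n\varepsilon)^2)$ and $w_*=O((k+\ell)/(n\varepsilon))$. For $C_0$ large, Assumption 2 gives $k\sigma^2\le\frac1{16}$ and $16w_*^2\ell\le1$. Consequently
$$\mathbb E(Y-1)_+\le8w_*^2\,\mathbb Ee^{(Y-1)/(8w_*^2)}\le8w_*^2e^{-1/(16w_*^2)}\le e^{-\ell}\le n^{-2}.$$
Together with (2), this proves the first claim. $\square$

**Proof of Lemma 11.** The two laws of a single record have total variation distance at most $\mu\,\mathbb E|x_j|/\sqrt{2\pi}\le\mu/2$. We switch the records from the law underlying $\mathcal P'$ to the law underlying $\mathcal P$, one at a time.

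At a given step, let $f$ be the probability of $E$ as a function of the record being switched, averaged over the other records. Privacy and $e^\varepsilon-1\le2\varepsilon$ give $\sup f-\inf f\le2\varepsilon\inf f+\delta$. So if the probability of $E$ is $a$ before the switch, it is at most $(1+\varepsilon\mu)a+\mu\delta$ afterwards. Iterating $n$ times proves the claim. $\square$

**Proof of Lemma 12.** Let $V$ be the left side of (1), and fix a sign. Draw $S$ uniformly, and then draw $j$ uniformly from $S$. Write $\mathbb A$ for the average over $(S,j)$. Let $\mathcal P$ and $\mathcal P'$ be the laws of $M(D)$ under $\theta^\pm$ and $\theta^\pm-\mu e_j$. Both parameters lie in $\Theta_k$.

Given $S\setminus\{j\}$, the second parameter is fixed, and $j$ is uniform over its $d-k+1\ge d/2$ zero coordinates. Given $S$, the index $j$ is uniform over $k-1\ge k/2$ coordinates. Hence
$$\mathbb A\,\mathbb E_{\mathcal P'}M_j^2\le\frac{2V}{d},\qquad \mathbb A\,\mathbb E_{\mathcal P}M_j^2\le2\mu^2+\frac{4\,\mathrm{Err}_2(M)^2}{k}\le\frac{4V}{k}.$$

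Suppose the first term attains the maximum in (1). Under the second parameter, the likelihood ratio of the data has second moment $(1-2\mu^2)^{-n/2}\le e^{2n\mu^2}$. By Cauchy–Schwarz,
$$\mathbb A\,\mathbb E_{\mathcal P}|M_j|\le\big(2Ve^{2n\mu^2}/d\big)^{1/2}\le\mu/10 .$$

Suppose instead that the second term attains the maximum. Put $L=e^{n\varepsilon\mu}$ and write
$$\mathcal P=\min(\mathcal P,L\mathcal P')+(\mathcal P-L\mathcal P')_+ .$$
The first measure has mass at most $1$ and is at most $L\mathcal P'$. The second is at most $\mathcal P$, and by Lemma 11 its mass is at most $Ln\mu\delta$. Applying Cauchy–Schwarz to each measure gives
$$\mathbb A\,\mathbb E_{\mathcal P}|M_j|\le\sqrt{\frac{2LV}{d}}+\sqrt{\frac{4Ln\mu\delta V}{k}}\le\frac{\sqrt2+2}{\sqrt{200}}\,\mu\le\frac\mu4 .$$

In either case, the average of $\sum_{j\in S}(\mathbb E_{\theta^+}|M_j|+\mathbb E_{\theta^-}|M_j|)$ over $S$ is at most $(k-1)\mu/2$. Some $S$ does at least as well as the average. $\square$

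## F Omitted Proofs

**Proof of Theorem 2.** By Lemma 9, $\mathcal S_k(T(D))$ is $k$-sparse and has sensitivity at most $20/n$. Privacy follows from Lemma 1 and post-processing. For the two bounds, average Lemma 10 over $D$ and apply Lemma 9(b). $\square$

**Proof of Theorem 3.** Let $c_1=\omega^2/6$ and
$$\mu=c_1\max\Big\{\sqrt{\frac{\log d}{n}},\ \frac{\ell}{n\varepsilon}\Big\}.$$
By Assumption 2 and $k+\ell\ge2\sqrt{k\ell}$, we have $c_1/\sqrt n\le\mu\le1/(2\sqrt k)$. The left side of (1) is at most $2n^{\omega/4}$.

Since $d/n\ge n^\omega$ and $d/n\ge d^{\omega/(1+\omega)}$, we also have
$$\mu^2d\ge c_1^2\,n^{\omega/2}d^{\omega/3}.$$

If $\mu^2=c_1^2\log d/n$, then $e^{2n\mu^2}=d^{2c_1^2}\le d^{\omega/3}$.

Otherwise $n\varepsilon\mu=c_1\ell$. Since $e^\ell\le\delta^{-2}$ for large $n$, we get $e^{n\varepsilon\mu}\le\delta^{-2c_1}\le d^{\omega/3}$. In this case we also have
$$\mu^2\,\frac{k}{n\mu\delta}\,e^{-n\varepsilon\mu}\ge c_1n^{-3/2}\delta^{-(1-2c_1)}\ge c_1n^{1/2-4c_1}\ge c_1n^{\omega/2}.$$

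In both cases the right side of (1) is at least $c_1^2n^{\omega/2}/200$, so (1) holds for large $n$. Take $S$ from Lemma 12 and let $f=1_S/\sqrt{k-1}$. For both signs,
$$\langle f,\mathrm{bias}_M(\theta^\pm)\rangle\le-\beta,\qquad\text{where }\ \beta=\frac{\mu\sqrt{k-1}}{2}\in\Big[\frac{c_1\beta_n}{4},\ \frac14\Big].\tag{3}$$
Since $f$ is a unit vector, the theorem follows. $\square$

**Proof of Theorem 4.** (a) Let $\mu=8t/(n\varepsilon)$. Since $n\varepsilon\ge k$, we have $\mu\le1/\sqrt k$ for $c\le\frac18$. Draw a uniform $k$-subset $S$ of $\{1,\dots,d\}$. Draw $\theta_j\sim\mathrm{Unif}[0,\mu]$ independently for $j\in S$, and set the other coordinates to zero. Define
$$\phi_j=I[|M_j|>\mu/8],\qquad N=\sum_{j\in S}\phi_j .$$

*Step 1: we show $\mathbb EN^2\le Ct^4$.* Fix $S$ and $\theta$. For $j\in S$, let $h_j(\theta)=\mathbb E_\theta[N\phi_j]$ and $\psi_j=(\mu-\theta_j)N\phi_j$. Then $\psi\in\mathbb R^S$ is a function of the output, and $\|\psi\|_2\le\mu N^{3/2}$. Differentiating the Gaussian likelihood gives
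$$\sum_{j\in S}(\mu-\theta_j)\,\partial_jh_j(\theta)=\sum_{i=1}^n\mathbb E_\theta\big[\langle\psi(M(D)),x_{i,S}\rangle\,\zeta_i\big].$$

Let $D'$ be $D$ with record $i$ replaced by an independent copy. Condition on $D$ and $D'$. For a bounded function $g$, privacy applied to its positive and negative parts gives
$$\mathbb Eg(M(D))\le\mathbb Eg(M(D'))+2\varepsilon\,\mathbb E|g(M(D'))|+2\delta\sup|g| .$$
Take $g=\langle\psi(\cdot),x_{i,S}\rangle\zeta_i$, and then average over $D$ and $D'$. The output $M(D')$ is independent of $(x_i,\zeta_i)$. So $g(M(D'))$ has mean zero and mean absolute value at most $\mu\,\mathbb E_\theta N^{3/2}$. Also $\mathbb E\sup|g|\le\mu k^2$. Since $\delta k^2/\varepsilon\le\delta kn\le1$, we obtain
$$\sum_{j\in S}(\mu-\theta_j)\,\partial_jh_j(\theta)\le16t\,\mathbb E_\theta N^{3/2}+16t.\tag{4}$$

For a smooth function $h$ of one variable, integration by parts gives
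$$\frac1\mu\int_0^\mu(\mu-v)h'(v)\,dv=\frac1\mu\int_0^\mu h(v)\,dv-h(0).$$
Let $\theta^{(j)}$ be $\theta$ with coordinate $j$ set to zero. Since $\sum_{j\in S}N\phi_j=N^2$, the average of the left side of (4) over $S$ and $\theta$ is
$$\mathbb EN^2-\mathbb E\sum_{j\in S}h_j(\theta^{(j)}).$$

To bound the last sum, choose $j$ uniformly in $S$. Given $S\setminus\{j\}$ and $\theta^{(j)}$, this index is uniform over $d-k+1\ge d/2$ zero coordinates. By $N\le k$ and Markov's inequality,
$$\mathbb E\sum_{j\in S}h_j(\theta^{(j)})\le k^2\cdot\frac{64}{\mu^2}\cdot\frac{2\,\mathrm{Err}_2(M)^2}{d}\le\frac{18k^2n^2}{d}\le18 .$$
Thus $\mathbb EN^2\le18+16t+16t(\mathbb EN^2)^{3/4}$. Since $t\ge1$, this implies $\mathbb EN^2\le Ct^4$.

*Step 2: the selected coordinates must carry the mean.* The bias assumption gives
$$\mathbb E\sum_{j\in S}M_j\ge\frac{k\mu}{2}-\sqrt k\,\mathrm{Bias}(M)\ge\frac{3k\mu}{8}.$$
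On the other hand, Hölder's inequality gives
$$\sum_{j\in S}M_j\le\frac{k\mu}{8}+\mu N+N^{1-1/p}\|M-\theta\|_p .$$
For $c$ small, Step 1 gives $\mathbb EN\le Ct^2\le k/8$. Take expectations and use the Cauchy–Schwarz and Jensen inequalities:
$$\frac{k\mu}{8}\le(\mathbb EN^2)^{(1-1/p)/2}\,\mathrm{Err}_p(M)\le Ct^{2-2/p}\,\mathrm{Err}_p(M).$$
Substituting $\mu=8t/(n\varepsilon)$ proves (a).

(b) Let $m=\lceil t^2\rceil\le k$ and $u=\mathcal S_k(T(D))$. Let $M_t$ be the average of $m$ independent runs of Algorithm 1 on $u$. Each run uses $\Delta=20/n$ and privacy parameters $(\varepsilon/\sqrt{8m\ell},\ \delta/(2m))$. By advanced composition with $\delta'=\delta/2$, the estimator $M_t$ is $(\varepsilon,\delta)$-DP.

The parameters of each run satisfy
$$b=\tilde O\Big(\frac{t}{n\varepsilon}\Big),\qquad \sigma=\tilde O\Big(\frac{t\sqrt k}{n\varepsilon}\Big),\qquad \frac{\sigma^2}{b}=\tilde O\Big(\frac{tk}{n\varepsilon}\Big).$$
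Condition on $D$ and let $X=M_t-u$, which vanishes outside $\operatorname{supp}u$. Lemma 1(a) and (b) give $\|\mathbb EX\|_2\le2b\sqrt k$ and
$$\mathbb E\|X\|_2^2\le k\Big(4b^2+\frac{2\sigma^2}{m}\Big)=\tilde O\Big(\frac{k^2}{n^2\varepsilon^2}\Big).$$
Lemma 1(c), Bernstein's inequality and $t\le\sqrt k$ give
$$(\mathbb E\|X\|_\infty^2)^{1/2}=\tilde O\Big(b+\frac{\sigma}{\sqrt m}+\frac{\sigma^2}{bm}\Big)=\tilde O\Big(\frac{k}{t\,n\varepsilon}\Big).$$
Since $\|X\|_p\le\|X\|_2^{2/p}\|X\|_\infty^{1-2/p}$, Hölder's inequality yields $(\mathbb E\|X\|_p^2)^{1/2}=\tilde O(kt^{2/p-1}/(n\varepsilon))$.

Finally, $\|u-\theta\|_p\le2(2k)^{1/p}\|T(D)-\theta\|_\infty$. Lemma 9(b) now gives both claims. $\square$

**Proof of Theorem 5.** Constants in this proof depend on $K$ and $\kappa$. Clip each product $x_{ij}x_{il}$ and $x_{ij}y_i$ at level $C\log n$, and average over $i$. This gives a matrix $\hat\Sigma$ and a vector $\hat g$. Clip the entries of $\hat g$ further to $[-K^2,K^2]$, an interval that contains the entries of $\mathbb E[xy]=\Sigma\theta$.

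Each entry of $(\hat\Sigma,\hat g)$ has sensitivity $O(\log n/n)$. The products are sub-exponential, and clipping moves their means by $O(1/n)$. By Bernstein's inequality, the largest entrywise error of $(\hat\Sigma,\hat g)$ as an estimate of $(\Sigma,\Sigma\theta)$ has mean square $O(\log d/n)$.

Let $A$ be obtained by applying $\mathcal S_s$ to each row of $\hat\Sigma$. By Lemma 9(a), this map fixes $\Sigma$ and is $4s$-Lipschitz from the entrywise maximum norm to $\|\cdot\|_\infty$. Define
$$\kappa(A)=\min_{\|v\|_\infty=1}\|Av\|_\infty,\qquad \chi(A)=\min\{1,(2\kappa(A)/\kappa-1)_+\}.$$
Let $\Psi(A)=\chi(A)A^{-1}$, with $\Psi(A)=0$ when $\chi(A)=0$.

The function $\chi$ is $(2/\kappa)$-Lipschitz. Whenever $\chi(A)>0$, we have $\|A^{-1}\|_\infty=1/\kappa(A)\le2/\kappa$. Together with $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$, this shows that $\Psi$ is bounded by $2/\kappa$ and is $(8/\kappa^2)$-Lipschitz. Also $\Psi(\Sigma)=\Sigma^{-1}$.

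Hence $T'=\Psi(A)\hat g$ is an $O(s)$-Lipschitz function of $(\hat\Sigma,\hat g)$ that maps $(\Sigma,\Sigma\theta)$ to $\theta$. It has sensitivity $O(s\log n/n)$ on all datasets, and $\mathbb E\|T'-\theta\|_\infty^2=O(s^2\log d/n)$.

Let $M$ be the output of Algorithm 1 on $\mathcal S_k(T')$, with $\Delta$ equal to twice this sensitivity bound. Lemma 1 gives privacy. The inequalities (2), with $T'$ in place of $T$, give both bounds. $\square$

**Proof of Theorem 6.** Drop the agent's index, and let $\bar P=\mathbb E[P\mid x,y]$. Her expected payment is $-a_2(Q(\hat y)-\bar P)^2$ plus a term that does not depend on $\hat y$. Given $\theta$, the other group is independent of her record. Therefore
$$\Gamma:=\bar P-Q(y)=\langle\bar x,B\rangle,\qquad\text{where }B=\mathbb E[\mathrm{bias}_M(\theta)\mid x,y].$$
Her gain is at most $a_2\Gamma^2$. Conversely, suppose she can move $Q$ toward $\bar P$ by an amount $t\le|\Gamma|$. Then she gains $a_2(2t|\Gamma|-t^2)\ge a_2t^2$.

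*Upper bounds.* We have $\Gamma^2\le r^2\,\mathrm{Bias}(M)^2$. The vector $\bar x$ is independent of $\theta$ and rotation invariant, with $\mathbb E\|\bar x\|_2^2\le\min(d,r^2)$. By Jensen's inequality,
$$\mathbb E\Gamma^2\le\mathbb E\langle\bar x,\mathrm{bias}_M(\theta)\rangle^2\le\min(1,r^2/d)\,\mathrm{Bias}(M)^2 .$$
Now apply Theorem 2.

*Lower bounds.* Take $S,\mu,f,\beta$ as in (3), and let the prior be uniform on $\{\theta^+,\theta^-\}$. Then $\langle f,B\rangle\le-\beta$ for every record. Bayes' rule gives
$$\mathbb E[\theta\mid x,\hat y]=\mu1_S+\frac{e_1}{2}\tanh\Big(\frac{x_1}{2}\big(\hat y-\mu\langle x,1_S\rangle\big)\Big).\tag{5}$$

For $\eta(M)$, consider the two records with $x=r(e_1\pm f)/\sqrt2$ and $y=\mu\langle x,1_S\rangle$. Both have $\bar x=x$ and a uniform posterior, so they have the same $B$. One of them therefore has $|\Gamma|\ge r\beta/\sqrt2$.

By (5), this agent can move $Q$ in either direction by any amount less than $r/\sqrt8$. Since $\beta\le\frac14$, she can take $t=r\beta/\sqrt2$. She then gains at least $a_2r^2\beta^2/2$.

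For $\bar\eta(M)$, let $y_0=y-\mu\langle x,1_S\rangle=\pm x_1/2+\zeta$. The pair $(x_1,y_0)$ determines $B$ and is independent of $(x_2,\dots,x_d)$. With probability at least an absolute constant, $1\le|x_1|\le2$ and $|y_0|\le\frac12$. Condition on such a pair.

The variable $\langle x,B\rangle$ is then Gaussian with standard deviation at least $\beta$. So $|\langle x,B\rangle|\ge\beta/4$ with probability at least $0.8$. By Markov's inequality, $\|x\|_2^2\le4d$ with probability at least $\frac12$. Both events hold with probability at least $0.3$.

At the truthful report, the hyperbolic tangent in (5) has absolute value at most $\frac12$. So the agent can move $\langle x,\mathbb E[\theta\mid x,\hat y]\rangle$ by $\beta/4$ in either direction. On the two events, clipping multiplies $x$ by a factor whose square is at least $\min(1,r^2/(4d))$. Her gain is therefore at least $a_2\min(1,r^2/(4d))\,\beta^2/16$. $\square$

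**Proof of Corollary 7.** One record affects only one of the two estimates, so the pair is $(\varepsilon,\delta)$-DP. The billboard lemma gives joint privacy.

Let $H$ be the number of agents with $c_j>\tau$ in group $g$. Condition on $\theta$, on all records, and on the costs in the other group. Then $H$ is dominated by a $\mathrm{Binomial}(n,\alpha)$ variable, so $\mathbb EH\le\alpha n$ and $\mathbb EH^2\le\alpha^2n^2+\alpha n$. By Lemma 9(b),
$$\|T(\hat D^g)-\theta\|_\infty\le\|T(D^g)-\theta\|_\infty+10H/n .$$
The second part of Lemma 10 now gives item 2.

For an agent $i$ in the other group, the first part of Lemma 10 gives
$$\big\|\mathbb E[M^\star(\hat D^g)-\theta\mid D_i,c_i]\big\|_2\le C(\beta_n+\sqrt k\,\alpha).$$
As in the proof of Theorem 6, her gain in payment is at most $a_2r^2$ times the square of this quantity. If $c_i\le\tau$, she can also save at most $2\tau\varepsilon^3$ in privacy cost. This proves item 1.

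Finally, $|P_i|\le2r$ and $|Q_i|\le r$, so $|\pi_i-a_1|\le a_2(2r+5r^2)$. Hence $2\tau\varepsilon^3\le\pi_i\le2a_1$, which proves items 3 and 4. $\square$

## References

[1] L. Zhu, A. Manseur, M. Ding, J. Liu, J. Xu, D. Wang. Truthful high dimensional sparse linear regression. NeurIPS, 2024. arXiv:2410.13046.

[2] R. Cummings, S. Ioannidis, K. Ligett. Truthful linear regression. COLT, 2015.

[3] Y. Qiu, J. Liu, D. Wang. Truthful generalized linear models. arXiv:2209.07815.

[4] A. Ghosh, K. Ligett, A. Roth, G. Schoenebeck. Buying private data without verification. EC, 2014.

[5] A. Derumigny, J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. Annals of Statistics, 2023.

[6] T. T. Cai, Y. Wang, L. Zhang. The cost of privacy: rates of convergence for parameter estimation with differential privacy. arXiv:1902.04495, corrected version.

[7] T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.

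[8] H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. ICML, 2023.

[9] J. Gu, T. T. Cai. Learning sparse support under differential privacy: adaptive algorithms and minimax limits. arXiv:2610.05867.

[10] G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, J. Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.

[11] B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, P. Manurangsi. Differentially private optimization with sparse gradients. NeurIPS, 2024.

[12] D. Desfontaines, J. Voss, B. Gipson, C. Mandayam. Differentially private partition selection. PoPETs, 2022.

[13] E. Cohen, O. Geri, T. Sarlós, U. Stemmer. Differentially private weighted sampling. AISTATS, 2021.

[14] C. Harrison, P. Manurangsi. Optimal partition selection with Rényi differential privacy. arXiv:2603.09167.

[15] A. Wilkins, D. Kifer, D. Zhang, B. Karrer. Exact privacy analysis of the Gaussian sparse histogram mechanism. Journal of Privacy and Confidentiality, 2024.

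[16] D. G. Horvitz, D. J. Thompson. A generalization of sampling without replacement from a finite universe. JASA, 1952.

[17] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[18] T. Steinke, J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.

[19] D. Durfee, R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. NeurIPS, 2019.

[20] V. Karwa, S. Vadhan. Finite sample differentially private confidence intervals. ITCS, 2018.

[21] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[22] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. STOC, 2014.

[23] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[24] E. Yang, A. Lozano, P. Ravikumar. Elementary estimators for high-dimensional linear regression. ICML, 2014.

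[25] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
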